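# Grouped Regression at the Oracle Sample Size and its Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zhang (2009) proved estimation consistency of the group Lasso when the number of groups and their sizes both grow. We determine how many observations a polynomial-time estimator needs when the groups are large. Suppose that $s$ of $p$ groups are relevant and contain $D\gg s\log(ep/s)$ variables. Let the design be sub-Gaussian, with bounded marginal densities and an unknown covariance of bounded condition number. Then any coefficient vector can be recovered in polynomial time from $(1+o(1))D$ noiseless observations. An oracle that knows the relevant groups needs $D$. For Gaussian data with noise, the same estimator attains the oracle's loss $(1+o(1))\sigma^2D/(n-D)$. Neither leading constant depends on the covariance. In contrast, on some designs with condition number $\kappa$ and sample size of order $\kappa D$, no point of the group Lasso path contains a relevant group. We also give an application to additive models with categorical covariates.

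## 1 Introduction

The group Lasso (Yuan and Lin, 2006) is the standard method for regression with grouped variables. Following Meinshausen and Yu (2009), Liu and Zhang (2009) bounded its $\ell_2$-error for growing groups and used it to initialize the nonnegative garrote. Their bound involves the smallest sample eigenvalue over sets of variables larger than the true model by the square of a *sparsity multiplier*. This multiplier is proportional to the condition number $\kappa$. If the true model has $D$ variables, the bound is finite only when $n$ is at least of order $\kappa^2D$. An oracle that knows the relevant groups needs $D$ observations, whatever the covariance.

In this paper we ask whether a feasible estimator has to pay any such factor. We show that for large groups it does not. Theorem 1 gives a polynomial-time estimator that succeeds once

$$n\ge(1+\delta)D+A\,s\log(ep/s),$$

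where $\delta>0$ is arbitrary and the condition number enters only through $A$. Correlation therefore raises the cost of locating the groups, but leaves the cost of fitting them unchanged. Corollary 1 shows that the oracle's sample size and loss are both attained with leading constant one. Theorem 2 shows that the group Lasso, with or without the garrote, can need order $\kappa$ times as many observations. Theorem 3 treats dummy-coded variables.

The method rests on one observation. A greedy search has to pass through models that are too large to be fitted from $n$ observations. To steer the search, however, we need only the norm of each group of coefficients in these models. Two independent runs of stochastic gradient descent may each be dominated by noise, while their groupwise inner products estimate the squared norms accurately. We can thus carry out the search on the population, and fit only models with at most $D$ variables.

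Later work on the group Lasso (Huang and Zhang, 2010; Lounici et al., 2011) obtained the optimal order of the error, with constants and sample sizes that depend on restricted eigenvalues. The guarantees for greedy and thresholding methods enlarge the model by a factor of order $\kappa$ or more (Shalev-Shwartz et al., 2010; Jain et al., 2014; Axiotis and Sviridenko, 2021). Sharp constants are known for designs with independent Gaussian entries. There, convex relaxation uses about $2D$ observations for large groups and $s\ll p$ (Stojnic et al., 2009; Candès and Recht, 2013).

The closest earlier result is due to Donoho, Johnstone and Montanari (2013). For independent Gaussian entries and fixed $s/p$, they showed by state evolution that message passing with James–Stein shrinkage approaches $n=D$ as the groups grow. Dey and Donoho (2025) treat the version with several responses. Theorem 1 reaches this limit with unknown dependence among the variables, non-Gaussian designs, unequal groups and any ratio $s/p$.

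Several ingredients are borrowed. Kong and Valiant (2018) estimated the explained variance from fewer observations than variables, using a polynomial approximation of the inverse covariance. Chen et al. (2024) and Lu (2026) treat other scalar functionals under an unknown covariance. Our step sizes are those of Young (1953). The analysis of forward selection follows Shalev-Shwartz et al. (2010), and the outer loop resembles subspace pursuit (Dai and Milenkovic, 2009).

## 2 The Model and the Estimator

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with

$$y=x^T\beta+\epsilon,\qquad x\in\mathbf R^m,\qquad \mathbf E\,xx^T=\Sigma,\qquad \mathbf E\,x\epsilon=0 .$$

The design matrix is $X$ and the response vector is $Y$. The variables form $p$ groups of sizes $d_1,\dots,d_p$, and $v_j$ denotes the $j$-th group of a vector $v$. For $T\subset\{1,\dots,p\}$, the vector $v_T$ is obtained by setting the groups outside $T$ to zero, and $d(T)=\sum_{j\in T}d_j$. We write $\|\cdot\|$ for the Euclidean and operator norms, and

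$$\|v\|_\Sigma^2=v^T\Sigma v,\qquad w(v)=(\|v_1\|,\dots,\|v_p\|).$$

For positive integers $s\le p$, $D$ and $r$, let

$$\mathcal F_r=\{T:\ |T|\le rs,\ d(T)\le rD\}.$$

We assume that $S=\{j:\beta_j\ne0\}$ belongs to $\mathcal F_1$. Nothing else is assumed about $\beta$. Throughout, $H$ is any number with $H\ge s\log(ep/s)$, so that $H\ge s$ and $|\mathcal F_r|\le e^{rH}$.

By the *Gaussian model* we mean that $x\sim\mathcal N(0,\Sigma)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. The following classical facts give the benchmark.

**Proposition 1** *Consider the Gaussian model with $S$ and $\Sigma$ known, $\Sigma_{SS}$ invertible and $d(S)=D$. If $n<D$, no estimator recovers every $\beta$ with positive probability. If $n\ge D$ and $\sigma>0$, then for every estimator $\tilde\beta$ and every $t$,*

$$\sup_\beta\mathbf P\big(\|\tilde\beta-\beta\|_\Sigma^2>t\big)\ge\mathbf P\big(\sigma^2\chi^2_D/\chi^2_{n-D+1}>t\big),$$

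*where the two chi-square variables are independent.*

**Proof:** Give the nonzero coefficients the prior $\mathcal N(0,a^2I)$. If $n<D$, the posterior has no atom. If $n\ge D$, it is Gaussian with covariance tending to $\sigma^2(X_S^TX_S)^{-1}$ as $a\to\infty$. By Anderson's inequality, the posterior mean minimizes the probability in question. Its loss converges in law to that of least squares, which is Hotelling's ratio $\sigma^2\chi^2_D/\chi^2_{n-D+1}$. Q.E.D.

The estimator takes as input $s$, $D$, a tolerance $\delta$, and the constants $L,\phi_{\min},\phi_{\max}$ of Section 3. Put $\kappa=\phi_{\max}/\phi_{\min}$. We divide $x$ and $y$ by $\sqrt{\phi_{\max}}$, so that $\phi_{\max}=1$ in the construction and its analysis.

Integers $k,R,N$ will be fixed in (11). Set aside $2k$ disjoint batches $I_{l,a}$ of $N$ observations each, for $l=1,\dots,k$ and $a=1,2$. The other $n_0=n-2kN$ observations form the *main sample*.

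Let $t_1,\dots,t_{k-1}$ be the zeros of the Chebyshev polynomial of degree $k-1$ for the interval $[1/\kappa,1]$, and let $t_k=1$. The standard Chebyshev bound is

$$\max_{1/\kappa\le t\le1}\ \prod_{l<k}|1-t/t_l|\le\rho:=2e^{-2(k-1)/\sqrt\kappa}.\tag{1}$$

**Definition 1 (Paired scores)** *Let $\theta^0$ be supported on a set $U$ of groups. For $a=1,2$, start from $\theta^{0,a}=\theta^0$ and compute, for $l=1,\dots,k$,*

$$z^{l,a}=\theta^{l-1,a}+\frac1{t_lN}\sum_{i\in I_{l,a}}x_i\big(y_i-x_i^T\theta^{l-1,a}\big),\qquad \theta^{l,a}=z^{l,a}_U .$$

*The score of group $j$ is $\widehat w_j(U)=\sqrt{\max\{\langle z_j^{k,1},z_j^{k,2}\rangle,0\}}$.*

**Definition 2 (Search)** *Let $\theta^0$ be supported on $T\in\mathcal F_1$, and put $U_1=T$. For $r=1,\dots,R-1$, let $V_r$ maximize $\|\widehat w(U_r)_V\|$ over all $V\in\mathcal F_1$ disjoint from $U_r$, and put $U_{r+1}=U_r\cup V_r$. Let $\tilde w=\widehat w(U_R)_{U_R}$. The search returns a set $T'$ that maximizes $\|\tilde w_{T'}\|$ over $\mathcal F_1$.*

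**Definition 3 (Estimator)** *Let $\widehat\beta(T)$ be the least squares fit on the groups in $T$, computed from the main sample. Start with $T=\emptyset$. Repeat $\lceil s\log(es)\rceil$ times: run the search from $T$ with $\theta^0=\widehat\beta(T)$, and replace $T$ by $T'$. Call the final set $\widehat T$, and put $\widehat\beta=\widehat\beta(\widehat T)$.*

The same batches are used in every search. Each maximization is a knapsack problem with two integer constraints, which dynamic programming solves in $O(psD)$ operations. For equal group sizes it amounts to sorting.

We use the following standard facts (Vershynin, 2012; Laurent and Massart, 2000). Here $C$ is an absolute constant and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

- **(F1)** If two variables have $\psi_2$-norms at most $a$ and $b$, the mean of $N$ independent copies of their product is within $Cab(\sqrt{u/N}+u/N)$ of its expectation, with probability at least $1-2e^{-u}$.
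- **(F2)** An $N\times q$ matrix with i.i.d. rows, whose unit marginals have $\psi_2$-norm at most $L$, has norm at most $CL\sqrt{N+q+u}$ with probability at least $1-2e^{-u}$.
- **(F3)** The unit sphere of $\mathbf R^q$ has a $t$-net with at most $(1+2/t)^q$ points. The norm of a vector is at most twice its largest inner product with a $1/2$-net.
- **(F4)** Each of $\chi_q^2\le q+2\sqrt{qu}+2u$ and $\chi^2_q\ge q-2\sqrt{qu}$ fails with probability at most $e^{-u}$.
- **(F5)** For $N\ge q$, the singular values of an $N\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

## 3 Estimation at the Oracle Sample Size

The main result is Theorem 1, and Corollary 1 gives its asymptotic form. We make two assumptions.

**Assumption 1** *There are $L\ge1$ and $\sigma\ge0$ such that $\|\epsilon\|_{\psi_2}\le L\sigma$ and, for all $t>0$ and all $v$ with $\|v\|_\Sigma=1$,*

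$$\|x^Tv\|_{\psi_2}\le L,\qquad \mathbf P(|x^Tv|\le t)\le Lt .$$

The Gaussian model satisfies this with $L=2$, for every $\Sigma$.

**Assumption 2** *There are $0<\phi_{\min}\le\phi_{\max}$ such that $\phi_{\min}\|v\|^2\le\|v\|_\Sigma^2\le\phi_{\max}\|v\|^2$ for every $v$ supported on a set in $\mathcal F_K$.*

Here $K$ is a sparsity multiplier, but the condition concerns only the population. The sample covariance is singular on the larger sets of $\mathcal F_K$ when $n$ is close to $D$.

**Theorem 1 (Oracle sample size)** *For every $\delta\in(0,1)$ and $L\ge1$ there is a constant $G$ with the following property. Put*

$$K=\lceil G\kappa\log(2\kappa)\rceil,\qquad A=\exp\big(G\sqrt\kappa\,\log^2(2\kappa)\big).$$

*Suppose that Assumptions 1 and 2 hold and that*

$$n\ge(1+\delta)D+AH.\tag{2}$$

*Then $\widehat\beta$ is computed in a number of arithmetic operations polynomial in $n$ and $m$. With probability at least $1-4e^{-H}$,*

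$$\|\widehat\beta-\beta\|_\Sigma^2\le\sigma^2\,\frac{GD+AH}{n},\qquad \phi_{\max}\|\beta_{\widehat T^c}\|^2\le\delta^2\sigma^2\,\frac{D+AH}{n}.\tag{3}$$

*In particular, $\widehat\beta=\beta$ if $\sigma=0$. In the Gaussian model, with the same probability,*

$$\|\widehat\beta-\beta\|_\Sigma^2\le\sigma^2\,\frac{(1+\delta)D+AH}{n-D}.\tag{4}$$

**Proof:** Let $\mu(T)=\|\beta_{T^c}\|$ be the signal missed by $T$. We show that each search halves $\mu$ until it reaches the noise level. Lemmas 1 and 2 control the scores, Lemma 3 the search, and Lemma 4 the least squares fits. We will have $K\ge2R$. Put

$$u=9kRH,\qquad \omega=\sqrt{u/N},\qquad \Gamma=\sqrt{(RD+u)/N},$$

and assume for now that $u\le N$. The noise in one batch has size $\omega$ in a fixed direction and size $\Gamma$ in norm. We do not need $\Gamma$ to be small.

**Lemma 1** *Fix $\theta$, put $\Delta=\|\beta-\theta\|_\Sigma+\sigma$, and for one batch $I$ let*

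$$\gamma=\frac1N\sum_{i\in I}x_i(y_i-x_i^T\theta)-\Sigma(\beta-\theta).$$

*There is $C_0=C_0(L)\ge1$ such that, for fixed $V\in\mathcal F_R$ and fixed $v$ supported on $V$, each of*

$$|\langle v,\gamma\rangle|\le C_0\omega\Delta\|v\|,\qquad \|\gamma_V\|\le C_0\Gamma\Delta$$

*fails with probability at most $4e^{-u}$.*

**Proof:** The variables $x^Tv$ and $y-x^T\theta$ have $\psi_2$-norms at most $L\|v\|$ and $L\Delta$, so (F1) gives the first bound. If $\Gamma\le1$, the second follows by applying (F1), with $u+2RD$ in place of $u$, to a $1/2$-net of at most $5^{RD}$ points.

Let $\Gamma>1$. By (F2), with probability at least $1-4e^{-u}$, the columns of the batch in $V$ form a matrix of norm at most $2CL\Gamma\sqrt N$, and the residual vector has norm at most $2CL\Delta\sqrt N$. The Cauchy–Schwarz inequality and $\phi_{\max}=1$ give

$$\|(\Sigma(\beta-\theta))_V\|\le\|\beta-\theta\|_\Sigma .\tag{5}$$

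The second bound follows from the triangle inequality. Q.E.D.

For $U\in\mathcal F_R$, let $\beta^U$ minimize $\|\beta-\theta\|_\Sigma$ over $\theta$ supported on $U$. The gradient $g^U=\Sigma(\beta-\beta^U)$ vanishes on $U$. The next lemma shows that the scores estimate the group norms of $\beta^U$ inside $U$, and those of $g^U$ outside $U$.

**Lemma 2** *Fix $\theta^0$, and put*

$$E=\|\theta^0-\beta\|_\Sigma,\qquad \Lambda=2\kappa(1+C_0\Gamma),\qquad \tau=5C_0\Lambda^k\sqrt{\omega\Gamma}.$$

*With probability at least $1-e^{-2H}$, for all $U,V\in\mathcal F_R$ such that $\theta^0$ is supported on $U$,*

$$\big\|\big(\widehat w(U)-w(\beta^U+g^U)\big)_V\big\|\le\eta,\tag{6}$$

*where $\eta=\sqrt\kappa\,\rho E+\tau(E+\sigma)$.*

**Proof:** Fix $U$ and $V$. The two runs are then independent and identically distributed. Write $z^l$ and $\theta^l$ for the expectations of $z^{l,a}$ and $\theta^{l,a}$.

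We first bound the bias. On $U$ we have $\theta^l-\beta^U=(I-\Sigma_{UU}/t_l)(\theta^{l-1}-\beta^U)$. By (1) and orthogonality,

$$\|\theta^{k-1}-\beta^U\|_\Sigma\le\rho\|\theta^0-\beta^U\|_\Sigma\le\rho E.$$

Since $t_k=1$, we have $z^k-\beta^U-g^U=(I-\Sigma)(\theta^{k-1}-\beta^U)$. Assumption 2 on $U\cup V$ gives

$$\|(z^k-\beta^U-g^U)_V\|\le\sqrt\kappa\,\rho E.\tag{7}$$

Next consider the noise $\xi^l=z^{l,a}-z^l$ of one run. Let $\gamma^l$ be the vector of Lemma 1 for the batch $I_{l,a}$ and $\theta=\theta^{l-1,a}$, and let $\Delta_l$ be the corresponding $\Delta$. Then $\xi^0=0$ and

$$\xi^l=(I-\Sigma/t_l)\,\xi^{l-1}_U+\gamma^l/t_l .\tag{8}$$

On $U\cup V$ the matrix $I-\Sigma/t_l$ has norm at most $\kappa$, and $1/t_l\le\kappa$. Hence

$$\xi^k_V=\sum_{l<k}B_l\gamma^l_U+B_k\gamma_V^k,\qquad \|B_l\|\le\kappa^{k-l+1},$$

with deterministic matrices $B_l$.

Apply Lemma 1 at each step, conditionally on the earlier batches. When the $k$ norm bounds hold, (5) gives

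$$\Delta_{l+1}\le\Delta_l+\kappa(1+C_0\Gamma)\Delta_l\le\Lambda\Delta_l\qquad(l<k).$$

As $\kappa\le\Lambda/2$, it follows that $C_0\sum_l\|B_l\|\Delta_l\le M:=C_0\Lambda^k(E+\sigma)$. We obtain

$$\|\xi^k_V\|\le\Gamma M,\qquad |\langle v,\xi^k\rangle|\le\omega M\|v\|.\tag{9}$$

For each $v$ supported on $V$, the second bound takes $k$ further applications of Lemma 1. The vector $v$ may depend on the other run.

Denote the final noise vectors of the two runs by $\xi'$ and $\xi''$. Let $o_j=z_j^k/\|z_j^k\|$, with $o_j=0$ if $z^k_j=0$. Then

$$\langle z_j^{k,1},z_j^{k,2}\rangle=\|z_j^k\|^2+\|z_j^k\|a_j+b_j,\qquad a_j=\langle o_j,\xi_j'+\xi_j''\rangle,\quad b_j=\langle\xi_j',\xi_j''\rangle .$$

Dropping $b_j$ changes the square root of the positive part by at most $|b_j|^{1/2}$. Dropping the middle term then changes it by at most $|a_j|$. Thus

$$\big|\widehat w_j(U)-\|z_j^k\|\big|\le|a_j|+|b_j|^{1/2}.\tag{10}$$

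Apply (9) in both runs to $v=\sum_{j\in V}c_jo_j$, where $c$ ranges over a $1/2$-net of the unit sphere of $\mathbf R^{|V|}$. This gives $(\sum_{j\in V}a_j^2)^{1/2}\le4\omega M$.

Apply (9) in the first run to the vectors $v=\sum_{j\in V}\pm\xi_j''$, whose norms are at most $\Gamma M$. This gives $\sum_{j\in V}|b_j|\le\omega\Gamma M^2$. Since $\omega\le\Gamma$, inequality (10) yields

$$\|(\widehat w(U)-w(z^k))_V\|\le5\sqrt{\omega\Gamma}\,M=\tau(E+\sigma).$$

Together with (7), this proves (6).

We used Lemma 1 at most $4k\,5^{Rs}$ times for each of at most $e^{2RH}$ pairs $(U,V)$. The total failure probability is at most $16k\,e^{4RH-u}\le e^{-2H}$. Q.E.D.

**Lemma 3** *Suppose that (6) holds, with some $\eta$, for all the pairs $(U,V)$ of Lemma 2. Then the search satisfies*

$$\|\tilde w-w(\beta)\|\le5\kappa\eta+\sqrt\kappa\,e^{-(R-1)/(8\kappa)}E,\qquad \mu(T')\le\sqrt2\,\|\tilde w-w(\beta)\| .$$

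**Proof:** We have $U_r\in\mathcal F_r$. The numbers $\ell_r=\|\beta-\beta^{U_r}\|_\Sigma$ are nonincreasing, and $\ell_1\le E$. Write $U=U_r$ and $g=g^U$. Since $g$ vanishes on $U$,

$$\ell_r^2=\langle g_{S\setminus U},\beta-\beta^U\rangle\le\|g_{S\setminus U}\|\sqrt\kappa\,\ell_r .$$

The set $S\setminus U$ is a candidate for $V_r$, so two applications of (6) give $\|g_{V_r}\|\ge\ell_r/\sqrt\kappa-2\eta$. Moreover,

$$\ell_{r+1}^2\le\|\beta-\beta^U-g_{V_r}\|_\Sigma^2\le\ell_r^2-\|g_{V_r}\|^2 .$$

Thus either $\ell_r\le4\sqrt\kappa\,\eta$ or $\ell_{r+1}^2\le(1-\frac1{4\kappa})\ell_r^2$. Consequently,

$$\ell_R\le\max\{4\sqrt\kappa\,\eta,\ e^{-(R-1)/(8\kappa)}E\}.$$

By (6) with $U=V=U_R$, we have $\|\tilde w-w(\beta)\|\le\eta+\sqrt\kappa\,\ell_R$. This proves the first claim.

The choice of $T'$ implies $\|\tilde w_{S\setminus T'}\|\le\|\tilde w_{T'\setminus S}\|$. Since $w(\beta)$ vanishes outside $S$,

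$$\mu(T')\le\|(\tilde w-w(\beta))_{S\setminus T'}\|+\|(\tilde w-w(\beta))_{T'\setminus S}\|\le\sqrt2\,\|\tilde w-w(\beta)\|.$$

Q.E.D.

Put $\nu=n-D$. Whenever $n\ge(1+\delta)D$, we have $\nu\ge\delta n/2$.

**Lemma 4** *There is $G_0=G_0(\delta,L)\ge2$ such that the following holds if $n\ge(1+\delta)D+G_0H$ and $n-n_0\le\delta\nu/10$. With probability at least $1-3e^{-H}$, for all $T\in\mathcal F_1$, the fit $\widehat\beta(T)$ is unique and*

$$\|\widehat\beta(T)-\beta\|_\Sigma^2\le(1+Q)\mu(T)^2+Q\sigma^2,$$

*where $Q\le G_0(D+H)/n$. In the Gaussian model we may take $Q=\big((1+\delta/2)D+30H/\delta\big)/\nu$.*

**Proof:** Fix a nonempty $U\in\mathcal F_1$, and put $q=d(U)$ and $b=\|\beta-\beta^U\|_\Sigma\le\mu(U)$. On the main sample, let $Z=X_U\Sigma_{UU}^{-1/2}$ and $r=Y-X\beta^U$. By orthogonality,

$$\|\widehat\beta(U)-\beta\|_\Sigma^2=b^2+\|(Z^TZ)^{-1}Z^Tr\|^2$$

whenever $Z$ has full column rank. Each entry of $r$ has $\psi_2$-norm at most $L(b+\sigma)$, and $\mathbf E\,Z^Tr=0$. Also $D+H\le n\le2n_0$. By (F1)–(F3), there is $C_1=C_1(L)\ge1$ such that each of

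$$\|Z^Tr\|\le C_1(b+\sigma)\sqrt{n(D+H)},\qquad \|Z\|\le C_1\sqrt{n_0}$$

fails with probability at most $e^{-2H}$.

For a unit vector $v$ and $0<t\le1$, Assumption 1 gives

$$\mathbf E\exp\big(-(Zv)_i^2/(4t^2)\big)=\int_0^\infty2ae^{-a^2}\,\mathbf P(|(Zv)_i|\le2ta)\,da\le2Lt.$$

Markov's inequality then gives $\mathbf P(\|Zv\|\le2t\sqrt{n_0})\le(6Lt)^{n_0}$. Take a union bound over a $(t/C_1)$-net of the sphere. Since $n_0-D\ge\delta n/3$, the failure probability is at most

$$(6Lt)^{n_0}(3C_1/t)^D\le(18LC_1t^{\delta/3})^n\le e^{-n}\le e^{-2H}$$

for a suitable $t=t(\delta,L)$. Outside these three events, the smallest singular value of $Z$ is at least $t\sqrt{n_0}$. Hence

$$\|(Z^TZ)^{-1}Z^Tr\|^2\le8C_1^2t^{-4}(b^2+\sigma^2)\frac{D+H}{n}.$$

In the Gaussian model $r$ is independent of $Z$, and this squared norm has the law of $(b^2+\sigma^2)\chi_q^2/\chi^2_{n_0-q+1}$. Apply (F4) with deviation parameter $2H$. The numerator is at most $(1+\delta/10)D+24H/\delta$. For large $G_0$, the denominator is at least $(1-\delta/10)^2\nu$. The ratio is therefore at most the stated $Q$, which is at most $60(D+H)/(\delta^2n)$.

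In both cases, a union bound over $\mathcal F_1$ finishes the proof. Q.E.D.

We now choose the parameters. Let $\alpha=\delta/(12G_0)$ and

$$k=1+\Big\lceil\frac{\sqrt\kappa}2\log\frac{48\kappa^{3/2}}\alpha\Big\rceil,\qquad R=1+\Big\lceil8\kappa\log\frac{6\sqrt\kappa}\alpha\Big\rceil,\qquad N=\Big\lfloor\frac{\delta\nu}{20k}\Big\rfloor .\tag{11}$$

Define

$$B=\frac{720k^2R}{\delta^2},\qquad A_0=B\Big(\frac{120C_0\kappa}{\alpha}\Big)^2\big(2\kappa(1+C_0\sqrt B)\big)^{2k}.$$

For fixed $\delta$ and $L$, we have $R=O(\kappa\log(2\kappa))$ and $\log A_0=O(\sqrt\kappa\log^2(2\kappa))$. We can therefore choose $G\ge G_0+1$ such that, for all $\kappa\ge1$,

$$K\ge2R,\qquad A\ge A_0^2+G_0+30/\delta.$$

Condition (2) then implies $k,R\le n$, which gives the claim about running time.

Condition (2) also gives $N\ge\delta^2n/(80k)$. Hence $\omega^2\le BH/n\le1$, as assumed above, and $\Gamma^2\le B(D+H)/n\le B$. It follows that

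$$\Big(\frac{24\kappa\tau}\alpha\Big)^2\le\frac{A_0\sqrt{H(D+H)}}n\le\frac{D+A_0^2H}n=:r_n^2\le1.\tag{12}$$

Condition on a main sample for which Lemma 4 holds. Apply Lemma 2 to each of the at most $e^H$ starting points $\widehat\beta(T)$, $T\in\mathcal F_1$. With total probability at least $1-4e^{-H}$, the conclusions of all the lemmas hold for every $T\in\mathcal F_1$. This uniformity allows the batches to be reused.

On this event, Lemmas 2 and 3 together with (11) and (12) give

$$\mu(T')\le\tfrac23\alpha E+8\kappa\tau(E+\sigma)\le\alpha E+\tfrac13\alpha r_n\sigma .$$

Lemma 4 gives $E\le\sqrt{2G_0}\,\mu(T)+\sqrt{G_0}\,r_n\sigma$. With $\mu_*=6\alpha\sqrt{G_0}\,r_n\sigma$, we conclude that

$$\mu(T')\le\tfrac14\big(\mu(T)+\mu_*\big).$$

So $\mu$ is at least halved while it exceeds $\mu_*$, and it stays at most $\mu_*$ afterwards.

The number of halvings does not depend on the sizes of the coefficients. Every positive value of $\mu(T)$ lies in one of the at most $s$ intervals $[\|\beta_j\|,\sqrt s\,\|\beta_j\|]$, $j\in S$, namely that of the largest missed group. Each interval contains at most $1+\frac12\log_2s\le\log(es)$ terms of a halving sequence. Therefore $\mu(\widehat T)\le\mu_*$, which gives the second bound in (3).

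Finally, Lemma 4 yields

$$\|\widehat\beta-\beta\|_\Sigma^2\le2G_0\mu_*^2+Q\sigma^2=\big(\tfrac12\delta^2r_n^2+Q\big)\sigma^2 .$$

The two values of $Q$ give the first bound in (3) and the bound (4). This completes the proof of Theorem 1. Q.E.D.

**Corollary 1 (Sharp threshold and oracle loss)** *Let Assumption 1 hold with fixed $L$, and let the eigenvalues of $\Sigma$ lie in $[\phi_{\min},\phi_{\max}]$. Suppose that*

$$\Theta:=\frac{D}{s\log(ep/s)}\to\infty,\qquad \sqrt\kappa\,\log^2(2\kappa)=o(\log\Theta).$$

*If $\sigma=0$, then $(1+o(1))D$ observations suffice to recover $\beta$ with probability tending to one. In the Gaussian model with $\liminf n/D>1$, with probability tending to one,*

$$\|\widehat\beta-\beta\|_\Sigma^2\le(1+o(1))\,\frac{\sigma^2D}{n-D}.$$

**Proof:** Take $H=D/\sqrt\Theta$, which tends to infinity. For each fixed $\delta$ we have $AH/D\to0$. Apply Theorem 1 with $\delta$ tending to zero slowly enough. Q.E.D.

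**Remark 1** By Proposition 1, neither constant can be improved, even if $S$ and $\Sigma$ are known. For equal group sizes $d$ and bounded $\kappa$, the only requirement is $d/\log(ep/s)\to\infty$. If $d/\log p$ grows like a power of $n$, then $\kappa$ may grow like $(\log n)^{2-c}$ for any $c>0$. Bounds in $\ell_2$-norm follow from $\|\widehat\beta-\beta\|^2\le\|\widehat\beta-\beta\|_\Sigma^2/\phi_{\min}$.

**Remark 2** The inputs $s$ and $D$ need only be upper bounds. To adapt to the true size of $S$, run the estimator for each of the at most $n^2$ smaller pairs. Then choose the fit with the least squared error on $n'\ge C\delta^{-2}\log n$ further observations, where $C=C(L)$.

By (F1), with probability at least $1-1/n$, the empirical excess error of every candidate is within

$$C(\ell+\sigma\sqrt\ell)\sqrt{\log n/n'}$$

of its loss $\ell$. The chosen fit thus has loss at most $1+\delta$ times the smallest one, plus $O(\sigma^2\log n/(\delta n'))$.

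## 4 Applications of the Main Results

### 4.1 Variable Selection and the Group Nonnegative Garrote

The second bound in (3) gives selection and estimation together, at the same sample size.

**Corollary 2** *Under the conditions of Theorem 1, suppose that*

$$\phi_{\max}\min_{j\in S}\|\beta_j\|^2>\delta^2\sigma^2(D+AH)/n.$$

*Then $\widehat T\supset S$ with probability at least $1-4e^{-H}$. If also $|S|=s$, then on this event $\widehat T=S$, and least squares on $\widehat T$ is the oracle estimator.*

Liu and Zhang (2009) pursue the same goal by rescaling the groups of the group Lasso estimate

$$\widehat\beta^\lambda\in\arg\min_\theta\ \tfrac12\|Y-X\theta\|^2+\lambda\sum_j\sqrt{d_j}\,\|\theta_j\|$$

with the nonnegative garrote. A group that is zero in $\widehat\beta^\lambda$ remains zero after this step. The next theorem shows that such a procedure can need order $\kappa D$ observations, however large the groups are.

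**Theorem 2** *There is an absolute constant $C$ with the following property. Let $s\ge2$, $n\ge sd$, $p\ge Cn/d$ and $d\ge C\log p$. There is a noiseless Gaussian model with $p$ groups of size $d$ such that:*

- *every group has identity covariance, and $\Sigma$ has condition number at most $Cn/(sd)$;*
- *$\beta$ has $s$ nonzero groups, each of norm one;*
- *with probability at least $1-e^{-d/C}$, every solution $\widehat\beta^\lambda$, for every $\lambda>0$, vanishes on all the relevant groups.*

**Proof:** Let $c=10^{-3}$, $a=\sqrt{d/n}$ and $J=\lceil n/(c^2d)\rceil$. Let $h,g_1,\dots,g_{s+J}$ be independent standard normal variables, and let $\bar g$ be the mean of $g_1,\dots,g_s$. Define the first variable of group $j$ to be

$$ca\,h+b\,(g_j-\bar g)\quad(j\le s),\qquad a\,h+\sqrt{1-a^2}\,g_j\quad(s<j\le s+J),$$

where $b^2=(1-c^2a^2)/(1-1/s)$. All other variables are independent standard normals. Let $\beta_j=e_1$ for $j\le s$ and $\beta_j=0$ otherwise, so that $y=sca\,h$. We call the groups $s<j\le s+J$ decoys.

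Contrasts among the first variables of the relevant groups are eigenvectors of $\Sigma$ with eigenvalue $b^2\in[1/2,2]$. Those among the decoys have eigenvalue $1-a^2\in[1/2,1]$. The two normalized sums have a covariance matrix with trace at most $2/c^2$ and determinant $sc^2a^2(1-a^2)\ge c^2sd/(2n)$. All remaining eigenvalues equal one. This bounds the condition number.

From now on, $h\in\mathbf R^n$ denotes the vector of sampled values, and $v=h/\|h\|=Y/\|Y\|$. Let $r(t)$ be the projection of $tv$ onto

$$\mathcal K=\{r:\ \|X_j^Tr\|\le\sqrt d\ \text{ for all }j>s\}.$$

By duality, the residual of any group Lasso solution is $\lambda$ times the projection of $Y/\lambda$ onto the set defined by all $p$ such constraints. A group can be nonzero only if its constraint is tight. It therefore suffices to prove

$$\|X_j^Tr(t)\|<\sqrt d\qquad\text{for all }j\le s,\ t>0.\tag{13}$$

We use $O(p^2)$ events from (F4) and (F5). Each fails with probability at most $2e^{-c'd}$ for an absolute $c'>0$, which gives the stated probability for large $C$.

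First, $|\|h\|/\sqrt n-1|\le c$. Given $h$, each $X_j^Tv$ with $j>s$ is Gaussian, with mean of norm at most $a\|h\|$ and covariance at most $I$. Hence $\|X_j^Tv\|\le3\sqrt d$, so that $v/3\in\mathcal K$.

Next, since $\sqrt n\le c\sqrt{Jd}$, the last $d-1$ columns of all the decoys form a matrix with smallest singular value at least

$$\sqrt{J(d-1)}-2\sqrt n\ge(1-3c)\sqrt{Jd}.$$

The sum of their first columns, divided by $J\sqrt d$, is within $2c$ of $h/\sqrt n$, and so within $3c$ of $v$. By the Cauchy–Schwarz inequality, every $r\in\mathcal K$ satisfies

$$1\ge\frac1{Jd}\sum_{j=s+1}^{s+J}\|X_j^Tr\|^2\ge(1-3c)^2\|r\|^2+\big(\langle v,r\rangle-3c\|r\|\big)_+^2.$$

In particular, $r\in\mathcal K$ and $\langle v,r\rangle\ge1/3$ imply $\|r\|\le0.95$. For $t\le1/3$ we have $r(t)=tv$. Since projections are monotone maps, $\langle v,r(t)\rangle$ is nondecreasing. Therefore $\|r(t)\|\le0.95$ for all $t$.

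For $t'<t$, the variational inequality for $r(t')$ gives

$$\langle r(t'),r(t)-r(t')\rangle\ge t'\langle v,r(t)-r(t')\rangle\ge0.$$

Hence $\|r(t)-r(t')\|^2\le\|r(t)\|^2-\|r(t')\|^2$. Cutting the range of $\|r(t)\|^2$ into intervals of length $c^2a^2$, we obtain a $ca$-net of the curve that consists of at most $J$ of its points.

For $j\le s$, write $X_j=ca\,he_1^T+W_j$. The matrix $W_j$ has independent centered Gaussian rows with covariance at most $I$, and it is independent of the curve. So $\|W_j\|\le3\sqrt n$, and $\|W_j^Tr\|\le0.95(1+c)\sqrt d$ at every point $r$ of the net. For all $t$ we get

$$\|X_j^Tr(t)\|\le ca\|h\|+0.95(1+c)\sqrt d+3ca\sqrt n<\sqrt d .$$

This is (13). Q.E.D.

Fix any ratio $n/(sd)>1$ and let $d/\log p\to\infty$. On the design of Theorem 2, with probability tending to one, our estimator returns $\beta$ exactly. The group Lasso and the garrote built on it have error at least $\|\beta\|$ for every choice of their tuning parameters.

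### 4.2 Sparse Additive Models

Dummy variables do not satisfy Assumption 1, but the search still applies to them. Let $Z_1,\dots,Z_p$, with $p\ge2$, be dependent categorical covariates, each uniform on $d$ levels. Consider

$$y=\sum_{j\in S}f_j(Z_j)+\epsilon,\qquad |S|\le s,\qquad \mathbf Ef_j(Z_j)=0,\qquad |f_j|\le1,$$

where $\mathbf E(\epsilon\mid Z)=0$ and $\mathbf E(\epsilon^2\mid Z)\le1$. Let $x_j$ consist of an orthonormal basis of the centered functions of $Z_j$. Then $\|x_j\|^2=d-1$ and $\|\beta_j\|=\|f_j\|_{L_2}$. We take $D=s(d-1)$.

**Theorem 3 (Categorical covariates)** *Given $s$, $\kappa$ and $\zeta>0$, there are positive constants $K$, $A$ and $c$ with the following property. If Assumption 2 holds and $\|f_j\|_{L_2}\ge\zeta$ for all $j\in S$, then $S$ can be found in polynomial time from $Ad^{1-c}\log p$ observations, with probability at least $1-1/p$.*

**Proof:** Rescale so that $\phi_{\max}=1$. This does not enlarge $x$, because each group had identity covariance. Run one search from $T=\emptyset$ and $\theta^0=0$, so that $E\le\sqrt s$. Put $\eta_0=\sqrt{\kappa s}\,\rho$. Choose $k$ and $R$ such that

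$$10\kappa\eta_0+\sqrt{\kappa s}\,e^{-(R-1)/(8\kappa)}<\zeta/2,$$

and let $K=2R$. Below, $C$ depends only on $s,\kappa,\zeta$.

Fix $U\in\mathcal F_R$ and use the notation of Lemma 2. The function $x_j^T(\Sigma v)_j$ is a multiple of $\mathbf E(x^Tv\mid Z_j)$, by a factor at most one. Each step therefore multiplies the supremum of $|x^T(\beta-\theta^l)|$ by at most $1+\kappa Rs$. All these functions are bounded by $C$.

Let $e_l$ be the supremum of $\mathbf E\langle v,\xi^l\rangle^2$ over unit vectors $v$ supported on a set in $\mathcal F_R$. The two terms in (8) are uncorrelated. For a new observation $x$,

$$\mathbf E\big[(x^T\xi_U^{l-1})^2\mid x\big]\le e_{l-1}\|x_U\|^2\le Rsd\,e_{l-1}.$$

Hence

$$e_l\le\kappa^2e_{l-1}+\frac{\kappa^2}N\big(C+Rsd\,e_{l-1}\big),\qquad\text{so}\qquad e_k\le\frac CN\Big(1+\frac dN\Big)^{k-1}.$$

With $N=\lceil A'd^{1-1/(2k)}\rceil$ and $A'\ge1$, this gives $e_k\le C/(A'\sqrt d)$. The terms in (10) satisfy $\mathbf Ea_j^2\le2e_k$ and $\mathbf Eb_j^2\le de_k^2$. For a large constant $A'$, Chebyshev's inequality shows that

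$$\big|\widehat w_j(U)-\|z_j^k\|\big|\le\eta_0/\sqrt{Rs}$$

with probability at least $3/4$.

Replace each score by the median of $\lceil C\log p\rceil$ independent copies. By Hoeffding's inequality, the last bound then holds for all of the at most $p(p+1)^{Rs}$ pairs $(j,U)$, with probability at least $1-1/p$. Together with (7), this gives (6) with $\eta=2\eta_0$. Neither (7) nor Lemma 3 uses Assumption 1. We conclude that $\|\tilde w-w(\beta)\|<\zeta/2$, so $S=\{j:\tilde w_j>\zeta/2\}$. Q.E.D.

Estimating even one component consistently requires at least order $d$ observations. If $\log p=d^{o(1)}$, Theorem 3 finds $S$ from a vanishing fraction of such a sample. Any estimator designed for known $S$ can then be run on the remainder.

## 5 Discussion

Three limitations remain. The guarantee holds for each fixed $\beta$ and a random design; for equal groups and $p\ge2s$, no method recovers all $\beta$ from one design with $n<2D$. The constants have not been optimized, and we make no claim about performance at moderate sample sizes. Finally, $A$ is exponential in $\sqrt\kappa$, up to logarithmic factors. We do not know whether it can be made polynomial in $\kappa$.
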